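# The Price of Trusting Unlabeled Data When Learning Intervals, with Exact Bounds for the Maximum Margin Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Helmbold and Long showed that a learner of initial intervals that is told the distribution of the instances errs with probability $(\frac12+o(1))\frac1m$ after $m$ examples. This is half the classical guarantee of $\frac1{m+1}$. We ask what happens when the learner is told the wrong distribution. We show that every algorithm attaining the constant $\frac12$ for one atomless distribution errs with probability at least $(\frac32-o(1))\frac1m$ for another. Part of the benefit is nevertheless free: we give an algorithm whose error is at most $\frac89\cdot\frac1{m+1}$ when the given distribution is right, and at most $\frac1{m+1}$ however wrong it is. We also determine the worst-case error of the maximum margin algorithm in every dimension. It is $(\frac32-o(1))\frac1m$ on the line, and $(d+1-o(1))\frac1m$ in $\mathbb R^d$ for every $d\ge2$.

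**Keywords:** Prediction model, initial intervals, safe semi-supervised learning, maximum margin.

## 1. Introduction

Unlabeled data often comes from a different source than the data on which a classifier will be used. A learner that relies on it is therefore taking a risk, and one would like to know how that risk compares with the possible gain.

We study this question for initial intervals in the prediction model of Haussler et al. (1994). The target is a threshold $\theta$, and the positive instances are the reals $x\le\theta$. After seeing $m$ labeled examples drawn independently from a distribution $D$, the learner predicts the label of one more. The classical guarantee, which needs no information about $D$, is a mistake probability of at most $\frac1{m+1}$. Helmbold and Long (2012) showed that a learner who is given $D$ can achieve

$$\left(\frac12+o(1)\right)\frac1m \tag{1}$$

by bisecting, with respect to $D$, the gap between the positive and negative examples. They also showed that (1) is unattainable without knowledge of $D$.

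Suppose now that the learner is given a *reference distribution* $D_0$, which may or may not be $D$. When $D_0$ is uniform, bisection is the maximum margin algorithm, for which Helmbold and Long proved a worst-case lower bound of $(1-o(1))\frac1m$. If that bound were tight, trusting $D_0$ would cost nothing relative to the classical guarantee.

Our negative result is that the true constant is $\frac32$, and that *every* algorithm achieving (1) under an atomless $D_0$ can be forced to pay it. No rule that picks a consistent threshold does worse. Our positive result is that a smaller constant-factor improvement can be had with no loss in the classical guarantee.

A third result gives the exact constant for the maximum margin algorithm in $\mathbb R^d$. Counting support vectors bounds its error by $\frac{d+1}{m+1}$ (Vapnik and Chervonenkis, 1974). We show that this bound is asymptotically attained in every dimension except one.

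The negative result holds because an algorithm achieving (1) must almost always agree with bisection. It then still agrees after $O(1/m)$ of the probability is moved toward the threshold. The safe algorithm does not bisect. It counts examples in cells laid out according to $D_0$, and it exploits the fact that a binomial variable with an even number of trials is even with probability at least $\frac12$. The lower bound in $\mathbb R^d$ uses a planar configuration in which, for almost every sample, each point that violates the margin is also misclassified.

**Related work.** Our starting point is Helmbold and Long (2012), from whom we borrow three devices: comparison with a Bayes optimal rule, random shifts modulo 1, and geometrically spaced instances. Modeling unlabeled data by knowledge of $D$ is due to Ben-David et al. (2008). Later work on the value of this knowledge includes Golovnev et al. (2019), Göpfert et al. (2019) and Asilis et al. (2025). In those papers the information given to the learner is correct.

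Semi-supervised methods designed to do no harm have been studied in other models by Li and Zhou (2015) and Loog (2016). Optimizing for one scenario subject to a worst-case constraint goes back to Hodges and Lehmann (1952). It reappears as the trade-off between consistency and robustness for algorithms with predictions (Lykouris and Vassilvitskii, 2018).

The maximum margin algorithm is known to be optimal up to constant factors, both in expectation (see Hanneke and Kontorovich, 2019) and with high probability (Bousquet et al., 2020). Hanneke and Kontorovich (2026) give recent bounds in terms of the margin. For suitably nondegenerate convex programs, counting support constraints gives the exact probability that a new constraint is violated (Campi and Garatti, 2008). For classifiers, however, that event is a margin violation, which need not be a mistake. We know of no earlier determination of the worst-case constant for mistakes, even on the line.

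## 2. Further Preliminaries and Main Results

Let $\mathrm{Err}_m(\mathcal A;D,\theta)$ be the probability that $\mathcal A$ mislabels the test point. Algorithms may be randomized and may depend on $m$ and $D_0$. Define

$$\mathrm{right}_m(\mathcal A;D_0)=\sup_\theta \mathrm{Err}_m(\mathcal A;D_0,\theta),\qquad \mathrm{worst}_m(\mathcal A)=\sup_{D,\theta}\mathrm{Err}_m(\mathcal A;D,\theta).$$

We write $U$ for the uniform distribution on $(0,1)$ and identify the labels with $\pm1$. We state the lower bound first.

**Theorem 1** *For every $\eta>0$ there are $\epsilon>0$, $L$ and $m_0$ with the following property. Suppose that $m\ge m_0$, that $D_0$ has no atoms, and that $\mathrm{right}_m(\mathcal A;D_0)\le(\frac12+\epsilon)\frac1m$. Then there are a threshold $\theta$ and a distribution $D$, within total variation distance $2L/m$ of $D_0$, such that*

$$\mathrm{Err}_m(\mathcal A;D,\theta)\ge\left(\frac32-\eta\right)\frac1m .$$

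The constant $\frac32$ cannot be increased, by Lemma 8 below. The upper bound shows that a more modest algorithm can avoid the loss entirely.

**Theorem 2** *There is an $m_0$ such that, for every $m\ge m_0$ and every distribution $D_0$, some algorithm $\mathcal A$ satisfies*

$$\mathrm{worst}_m(\mathcal A)\le\frac1{m+1}\qquad\text{and}\qquad \mathrm{right}_m(\mathcal A;D_0)\le\frac89\cdot\frac1{m+1}.$$

In $\mathbb R^d$, let $\mathcal A_{\rm MM}$ predict with the affine hyperplane of largest Euclidean margin. If the sample contains only one label, it predicts that label. Let $\mathrm{mm}_d(m)$ be the supremum of its mistake probability over all distributions on $\mathbb R^d$ and all targets that are closed halfspaces.

**Theorem 3** *Let $c_1=\frac32$, and let $c_d=d+1$ for $d\ge2$. For every fixed $d$,*

$$\frac{c_d-o(1)}{m+1}\le \mathrm{mm}_d(m)\le\frac{c_d}{m+1}.$$

It follows that $\mathcal A_{\rm MM}$ has a suboptimal leading constant in every dimension, because error $d/m$ is achievable. To see this, restrict attention to the halfspaces that agree with the first example $(x_1,y_1)$. On any finite set, each of them is the strict sign pattern of an affine function $f$ with $f(x_1)=y_1$. These functions form an affine space of dimension $d$. Every affine hyperplane in $\mathbb R^{d+1}$ misses an open orthant, so the restricted class has VC-dimension at most $d$. The one-inclusion algorithm of Haussler et al. (1994), run on the other $m-1$ examples, then errs with probability at most $d/m$.

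## 3. Proof of Theorem 1

The quantile function of an atomless $D_0$ is strictly increasing on $(0,1)$. Applying it to the instances and the threshold preserves labels, carries $U$ to $D_0$, and does not increase total variation distances. We may therefore assume that $D_0=U$.

Add the examples $(0,+)$ and $(1,-)$ to the sample. Let $x_+$ be the greatest positive example and $x_-$ the least negative one. Let $\mathcal M$ be the algorithm that predicts with the threshold $(x_++x_-)/2$.

### 3.1. Nearly optimal algorithms agree with $\mathcal M$

In this section, $\Pr$ refers to the experiment in which $\theta$, the training points and the test point are all drawn independently from $U$. We write $\mathcal A\ne\mathcal M$ for the event that the two predictions differ.

**Lemma 4** *Let $0<\delta\le1$. If $\Pr(\mathcal A\text{ errs})\le\frac{1/2+\delta}{m+2}$, then $\Pr(\mathcal A\ne\mathcal M)\le\frac{3\sqrt\delta}{m+2}$.*

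**Proof:** Given the labeled sample, $\theta$ is uniform on $(x_+,x_-)$. Let $\pi$ be the posterior probability that the test point is positive. Outside the gap $\pi\in\{0,1\}$, and given that the test point lies in the gap, $\pi$ is uniform on $(0,1)$.

The gap consists of the two spacings next to $\theta$ among $m+1$ independent uniform points, so its expected length is $\frac2{m+2}$. Since $\mathcal M$ predicts the more likely label,

$$\Pr(\mathcal M\text{ errs})=\frac1{2(m+2)},\qquad \Pr\left(|2\pi-1|<\sqrt\delta\right)=\frac{2\sqrt\delta}{m+2}.$$

Moreover,

$$\mathbb E\left[|2\pi-1|\,\mathbf 1_{\mathcal A\ne\mathcal M}\right]=\Pr(\mathcal A\text{ errs})-\Pr(\mathcal M\text{ errs})\le\frac\delta{m+2}.$$

So the probability that $\mathcal A\ne\mathcal M$ and $|2\pi-1|\ge\sqrt\delta$ is at most $\frac{\sqrt\delta}{m+2}$. Adding the two cases gives the lemma. ∎

### 3.2. A nearby distribution that is bad for $\mathcal M$

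For constants $K,L>0$, define

$$\psi(s)=L\,\frac{e^{Ks}-1}{e^{KL}-1},\qquad 0\le s\le L.$$

Let $m>4L$ and $\theta\in[\frac14,\frac34]$, and call $[\theta-L/m,\theta+L/m]$ the *window*. To draw from $D_\theta$, first draw a point from $U$. If it equals $\theta\pm s/m$ with $0\le s\le L$, move it to $\theta\pm\psi(s)/m$. The density of $D_\theta$ is 1 outside the window. Since $\psi$ is convex, the density is at most $C=1/\psi'(0)\ge1$ inside it.

For a constant $k$, let GOOD be the event that the window contains at most $k$ training examples, including at least one of each label.

**Lemma 5** *For every $\eta>0$ there are $K,L,k$ such that, for all large $m$ and all $\theta\in[\frac14,\frac34]$, the following holds. Under $D_\theta$ with target $\theta$, the probability that GOOD occurs and $\mathcal M$ errs is at least $(\frac32-\frac\eta2)\frac1m$.*

**Proof:** Let $S_+/m$ and $S_-/m$ be the distances from $\theta$ to the nearest training points on its left and right, measured before the points are moved. On GOOD, the threshold of $\mathcal M$ is at distance $|\psi(S_+)-\psi(S_-)|/(2m)$ from $\theta$. Its error rate under $D_\theta$ is therefore $\Phi/m$, where

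$$\Phi=\psi^{-1}\left(\frac{|\psi(S_+)-\psi(S_-)|}2\right)\le L .$$

Center the unmoved points at $\theta$ and scale them by $m$. Within the window their law does not depend on $\theta$, and it converges as $m\to\infty$ to that of a Poisson process of rate 1. So $m$ times the probability in the lemma tends to

$$\mathbb E\left[\Phi;\ S_+\le L,\ S_-\le L,\ N\le k\right], \tag{2}$$

where $S_+$ and $S_-$ are now independent standard exponentials, and $N$ counts the Poisson points in $[-L,L]$.

If $0\le s'<s\le L$, then $\psi(s')/\psi(s)\to0$ as $K\to\infty$. Hence $\Phi\to\max(S_+,S_-)$ whenever $S_+\ne S_-$. Letting $k$, then $K$, then $L$ tend to infinity, (2) tends to $\mathbb E\max(S_+,S_-)=\frac32$. ∎

### 3.3. Putting it together

Fix $K,L,k$ from Lemma 5, and let $\epsilon\le\frac12$. For $m\ge2+1/\epsilon$, the hypothesis of Theorem 1 allows us to apply Lemma 4 with $\delta=2\epsilon$.

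Let $\Pr'$ refer to the experiment in which $\theta$ is uniform on $[\frac14,\frac34]$ and all instances come from $D_\theta$. On GOOD, at most $k+1$ instances, counting the test point, lie in the window. On this event the density of $\Pr'$ with respect to $\Pr$ is thus at most $2C^{k+1}$. Therefore

$$\begin{aligned}{\Pr}'(\mathcal A\text{ errs})&\ge{\Pr}'(\text{GOOD},\ \mathcal M\text{ errs})-2C^{k+1}\Pr(\mathcal A\ne\mathcal M)\\&\ge\left(\frac32-\frac\eta2-6C^{k+1}\sqrt{2\epsilon}\right)\frac1m.\end{aligned}$$

For small enough $\epsilon$ this is at least $(\frac32-\eta)\frac1m$, and the same bound then holds for some particular $\theta$. Since $D_\theta$ and $U$ differ only inside a window of probability $2L/m$, Theorem 1 follows.

## 4. Proof of Theorem 2

A special case shows the idea. Cut the line into cells, and suppose that every cell happens to contain an even number of the $m+1$ training and test points. When the labels do not determine the answer, predict $+$ if the rank of the test point is even.

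Only the last positive point and the first negative point can be mistaken when they serve as the test point. This rule gets both right if the number of positive points is even, and both wrong otherwise. Given the counts, that number is an even integer plus a binomial variable with an even number $c$ of trials and some success probability $u$. It is even with probability $\frac12+\frac12(1-2u)^c\ge\frac12$, whatever $D$ is.

The algorithm below extends this to arbitrary counts. It uses $D_0$ only to make the cells small enough for the advantage to be a constant.

### 4.1. The algorithm

Let $n=m+1\ge14$. Attach an independent $r\sim U$ to each of the $n$ training and test instances, and order the pairs $(x,r)$ lexicographically. Almost surely they are distinct; call them $z_1<\dots<z_n$. The positive points form an initial segment. As in the rescaling argument of Helmbold and Long (2012), put

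$$\phi(x,r)=D_0((-\infty,x))+rD_0(\{x\}).$$

This map is nondecreasing, and $\phi(x,r)\sim U$ when $x\sim D_0$.

Let $B=\lfloor n/7\rfloor$, draw a shift $s\sim U$, and assign $z$ to *cell* $\lfloor B\phi(z)+s\rfloor \bmod B$. If we join the two ends of the line, the cells become consecutive arcs of a circle. Classify each cell by the number $c$ of the $n$ points that it contains:

- *large* if $c\ge6$;
- *blocking* if $c\in\{1,3\}$;
- *transparent* if $c\in\{0,2,4,5\}$.

The boundary between two consecutive cells has *status* 1 if, in each direction around the circle, the first nontransparent cell exists and is large. Otherwise it has status 0. The two boundaries of a transparent cell have the same status, and both boundaries of a blocking cell have status 0.

Next we give each $z_i$ a *bias* $\beta_i$. Let

$$(a_1,a_2,a_3,a_4)=\left(1,-1,\tfrac7{15},-\tfrac2{15}\right),\qquad a_j=0\text{ for }j\ge5.$$

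Consider a cell with $c$ points, whose left and right boundaries have statuses $\lambda$ and $\rho$. Its points receive the following biases, in order along the arc.

| Count | Biases |
|---|---|
| $c=1,3$ | all zero |
| $c=2$ | $\lambda\cdot(-1,1)$ |
| $c=4$ | $\lambda\cdot(-1,1,-1,1)$ |
| $c=5$ | $\lambda\cdot(-1,1,0,-1,1)$ |
| $c\ge6$ | $-\lambda a_j+\rho a_{c+1-j}$ for the $j$th point |

In the last row, both terms are nonzero only if $j$ and $c+1-j$ both lie in $\{3,4\}$. Hence every bias lies in $[-1,1]$.

Suppose that the test point is $z_i$. The algorithm predicts $+$ if a positive training point lies above $z_i$, and $-$ if a negative training point lies below it. Otherwise it predicts $+$ with probability $(1+\beta_i)/2$.

### 4.2. Gains

Read indices modulo $n$. Call the arc between $z_i$ and $z_{i+1}$ *slot $i$*, and define its *gain* to be $G_i=(\beta_i-\beta_{i+1})/2$. Let $k$ be the number of positive points among all $n$, so that the target threshold lies in slot $k$.

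**Lemma 6** *For all $D$ and $\theta$, we have $\mathrm{Err}_m(\mathcal A;D,\theta)\le(1-\mathbb E\,G_k)/n$.*

**Proof:** Condition on $s$ and on the set $\{z_1,\dots,z_n\}$. This fixes $k$ and all the biases, and the test point is equally likely to be any $z_i$. Unless $i\in\{k,k+1\}$, the prediction is forced and correct. So the conditional mistake probability is at most

$$\frac1n\left(\frac{1-\beta_k}2+\frac{1+\beta_{k+1}}2\right)=\frac{1-G_k}n.$$

If $k=0$ or $k=n$, one of the two terms is not needed. It is nonnegative, so the bound still holds. ∎

A cell with $c$ points has slots numbered $0,\dots,c$ along its arc, from the one before its first point to the one after its last. An empty cell lies in a single slot, which we number 0. Write $g_0,\dots,g_c$ for the gains of these slots.

**Lemma 7** *The gains $g_0,\dots,g_c$ depend only on $c,\lambda,\rho$. They satisfy*

$$\sum_{j=0}^c g_j=\frac{\lambda+\rho}2 \tag{3}$$

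*and*

$$\sum_{j=0}^c g_j\binom cj u^j(1-u)^{c-j}\ge0\quad\text{for all }u\in[0,1]. \tag{4}$$

**Proof:** In every nonempty cell, the first point has bias $-\lambda$ and the last has bias $\rho$. Boundaries separated only by empty cells have equal status. So a slot containing a boundary has gain equal to the status of that boundary, which gives $g_0=\lambda$ and $g_c=\rho$. The remaining gains can be read from the table.

For $c=0$ we have $g_0=\lambda=\rho$, and both claims hold. For $c\ge1$, the interior gains telescope to $-(\lambda+\rho)/2$, which proves (3).

For (4), let $v=1-u$. The sum is zero for a blocking cell. For $c\in\{2,4\}$ we have $g_j=\lambda(-1)^j$, and the sum is $\lambda(v-u)^c$. For $c=5$ the gains are $\lambda\cdot(1,-1,\frac12,\frac12,-1,1)$, and the sum is

$$\lambda(u+v)(v^2-3uv+u^2)^2 .$$

For $c\ge6$ we have $g_j=\lambda b_j+\rho b_{c-j}$, where

$$(b_0,\dots,b_4)=\left(1,-1,\tfrac{11}{15},-\tfrac3{10},\tfrac1{15}\right),\qquad b_j=0\text{ for }j\ge5.$$

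By the symmetry between $u$ and $v$, it suffices to prove (4) with $b_j$ in place of $g_j$. The numbers $b_j\binom6j$ for $j\le4$ are $1,-6,11,-6,1$, the coefficients of $(1-3t+t^2)^2$. Let $Y=1$ if $c=6$, and let $Y$ have the $\mathrm{Beta}(7,c-6)$ distribution otherwise. For $j\le4$,

$$\mathbb E\,Y^{-j}=\frac{(6-j)!\,c!}{6!\,(c-j)!}=\binom cj\Big/\binom6j .$$

Consequently,

$$\sum_j b_j\binom cj u^jv^{c-j}=v^{c-4}\,\mathbb E\left[\left(v^2-\frac{3uv}Y+\frac{u^2}{Y^2}\right)^2\right]\ge0.\qquad∎$$

### 4.3. Putting it together

First let $D$ and $\theta$ be arbitrary. Condition on $s$ and on the counts of all cells, which fixes all statuses. Consider the cell containing $(\theta,1)$, and let $c$ be its count. Its points are independent draws from $D\times U$ conditioned on the cell. Each comes before $(\theta,1)$ along the arc with some common probability $u$.

The threshold therefore lies in slot $j$ of this cell, where $j$ is binomial with parameters $c$ and $u$. By (4), the conditional expectation of $G_k$ is nonnegative. Lemma 6 gives $\mathrm{worst}_m(\mathcal A)\le1/n$.

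Now let $D=D_0$. Given $s$, the counts are multinomial with equal cell probabilities. So the list of counts, read around the circle from the cell of $(\theta,1)$, is independent of $s$. Also $u$ is the fractional part of $B\phi(\theta,1)+s$, which is uniform. A binomial variable with a uniform success probability is uniform on $\{0,\dots,c\}$, so (3) gives

$$\mathbb E\,G_k=\mathbb E\left[\frac{\lambda+\rho}{2(c+1)}\right].$$

The right-hand side depends only on $n$.

As $n\to\infty$, the counts of any fixed number of consecutive cells converge to independent Poisson variables of mean 7. Write $p_c=e^{-7}7^c/c!$ and $p_{\ge c}=\sum_{j\ge c}p_j$. In the limit, the first nontransparent cell in a given direction is almost surely a finite distance away. It is large with probability

$$\alpha=\frac{p_{\ge6}}{p_{\ge6}+p_1+p_3}=\frac{0.6992\ldots}{0.7578\ldots}>0.92 .$$

Each boundary of a large cell has status 1 with probability $\alpha$, and the boundaries of a transparent cell have status 1 with probability $\alpha^2$. Using $p_c/(c+1)=p_{c+1}/7$, we obtain

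$$\begin{aligned}\lim_{n\to\infty}\mathbb E\,G_k&=\frac{\alpha^2(p_1+p_3+p_5+p_6)+\alpha\,p_{\ge7}}7\\&>\frac{0.92^2\cdot0.335+0.92\cdot0.55}7>\frac19 .\end{aligned}$$

Lemma 6 now completes the proof of Theorem 2.

## 5. Proof of Theorem 3

### 5.1. The line, and the upper bounds

**Lemma 8** *If $\mathcal A$ always predicts with a threshold in $[-\infty,\infty]$ that is consistent with the sample, then $\mathrm{worst}_m(\mathcal A)\le\frac3{2(m+1)}$.*

**Proof:** Let $F$ be the distribution function of $D$, and generate the sample as $F^{-1}(u_1),\dots,F^{-1}(u_m)$ with independent $u_i\sim U$. On the circle $\mathbb R/\mathbb Z$, let $R_+$ and $R_-$ be the distances from $F(\theta)$ to the nearest $u_i$ going left and going right.

The positive instances above all positive examples have probability at most $R_+$. The negative instances below all negative examples have probability at most $R_-$. The mistakes of a consistent threshold lie within one of these two sets, so its error rate is at most $\max(R_+,R_-)$.

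We have $\Pr(R_\pm>t)=(1-t)^m$, and $\Pr(\min(R_+,R_-)>t)=(1-2t)^m$ for $t\le\frac12$. Thus

$$\mathbb E\max(R_+,R_-)=\frac2{m+1}-\frac1{2(m+1)}=\frac3{2(m+1)}.\qquad∎$$

By reflection, Lemma 8 covers half-lines of either orientation, so it gives the upper bound for $d=1$. Lemma 5 gives the lower bound, since $\mathcal A_{\rm MM}$ and $\mathcal M$ coincide on GOOD.

For $d\ge2$ the upper bound is classical, and we recall the argument. When both labels occur, $\mathcal A_{\rm MM}$ uses the unique $(w,w_0)$ minimizing $\|w\|$ subject to $y_i(w\cdot x_i+w_0)\ge1$. A feasible pair is optimal exactly when

$$(0,w)=\sum_i\alpha_iy_i(1,x_i) \tag{5}$$

for some $\alpha_i\ge0$ supported on tight constraints. By Carathéodory's theorem, at most $d+1$ of the $\alpha_i$ need be nonzero, and these involve both labels. Among $m+1$ examples, leaving out any other one does not change the solution. Hence there are at most $d+1$ leave-one-out mistakes, and there are none if all labels agree. Averaging over the choice of test point gives $\mathrm{mm}_d(m)\le\frac{d+1}{m+1}$.

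### 5.2. Flattening

Let $d\ge2$, and write instances as $(t,h)\in\mathbb R^{d-1}\times\mathbb R$. We call $t$ the *projection* and $h$ the *height*. The target labels $(t,h)$ positive when $h\le0$. For an affine function $g$ on $\mathbb R^{d-1}$, the *slack* of a point with label $y$ is $y(g(t)-h)$. The halfspace below the graph of $g$ misclassifies every point of negative slack.

**Lemma 9** *Let $T$ consist of one positive point and $d$ negative points, all of slack $\gamma>0$ under $g$. Suppose that the projection of the positive point is interior to the simplex spanned by the other projections. Then the following holds for all small enough $\kappa>0$. If a sample contains $T$ and all its points have slack at least $\gamma$, then after all heights are multiplied by $\kappa$, its maximum margin hyperplane is the graph of $\kappa g$.*

**Proof:** On the flattened sample, the function $(t,h')\mapsto(g(t)-h'/\kappa)/\gamma$ is feasible, and it is tight on $T$. Its weight vector is $w=(\nabla g,-1/\kappa)/\gamma$. After the multipliers are scaled by $\kappa^2\gamma$, condition (5) becomes

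$$\sum_{i\in T}\alpha_iy_i(1,t_i,h_i)=(0,\ \kappa^2\nabla g,\ -1). \tag{6}$$

The negative points of $T$ affinely span the hyperplane $h=g(t)+\gamma$, and the positive point is not on it. So $T$ is affinely independent, and (6) has a unique solution, which is continuous in $\kappa$.

Give the positive point weight 1, and give the negative points the barycentric coordinates of its projection. These weights are positive. They satisfy $\sum\alpha_iy_i(1,t_i)=0$ and $\sum\alpha_iy_ih_i=-2\gamma$, so dividing them by $2\gamma$ solves (6) at $\kappa=0$. The solution therefore stays positive for small $\kappa$. ∎

### 5.3. The configuration

Fix $N$, let $Q=2N+1$, and let $e_1,\dots,e_{d-1}$ be the standard basis of $\mathbb R^{d-1}$. For a small $\delta\ge0$, the positive points are

$$P_i=\big(ie_1+\delta(e_1+\dots+e_{d-1}),\ 0\big),\qquad 1\le i\le N+1 .$$

The negative points form vertical *columns* of $N$ points each, indexed from the bottom by $j=1,\dots,N$.

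| Column | Projection | Height of the $j$th point |
|---|---|---|
| $V_i$, for $1\le i\le N$ | $ie_1$ | $Q^{2Ni+j}$ |
| $W_i$, for $1\le i\le N$ | $(i+\frac12)e_1$ | $Q^{2Ni+N+j}$ |
| $Z_\ell$, for $2\le\ell\le d-1$ | $e_\ell$ | $Q^{2N(N+1)+j}$ |

A *selection* consists of one $P_i$ with $i\le N$, together with one point from each of the $d$ columns $V_i,W_i,Z_2,\dots,Z_{d-1}$. A point is *skipped* by the selection if it is some $P_{i'}$ with $i'<i$, or if it lies below the selected point in one of these $d$ columns.

**Lemma 10** *For small enough $\delta>0$, every selection $T$ satisfies the hypotheses of Lemma 9 for some $g$ and $\gamma$. Under this $g$, every skipped point has negative slack, and every other point outside $T$ has slack greater than $\gamma$.*

**Proof:** Requiring all points of $T$ to have slack $\gamma$ gives $d+1$ linear equations in $(g,\gamma)$. This system is nonsingular. Indeed, in its homogeneous version the negative points force $g\equiv-\gamma$, and the positive point then forces $\gamma=0$. So the solution is continuous in $\delta$. There are finitely many selections, so it is enough to verify the strict inequalities on the slacks at $\delta=0$.

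Let $a$ and $b$ be the selected heights in $V_i$ and $W_i$. Then $b\ge Qa\ge3a$, and the solution satisfies

$$\gamma=a/2,\qquad g(te_1)=\gamma+2(b-a)(t-i)\quad\text{for }t\in\mathbb R.$$

There are four kinds of points to check.

*The positive points.* The slack of $P_{i'}$ is $\gamma+2(b-a)(i'-i)$. It is negative for $i'<i$ and greater than $\gamma$ for $i'>i$.

*The selected columns.* Let the selected height in the column be $H$, so that $H\ge a$. A point of height $H'$ has slack $H'-H+\gamma$. This exceeds $\gamma$ if $H'>H$. If $H'<H$, it is at most $H/3-H+H/2<0$.

*The columns $V_{i'}$ and $W_{i'}$ with $i'<i$.* Here $g\le\gamma-(b-a)<-\gamma$. The heights are positive, so the slacks exceed $\gamma$.

*The columns $V_{i'}$ and $W_{i'}$ with $i'>i$.* Here $g\le\gamma+2Nb$, and the heights are at least $Qb$. The slacks are at least $b-\gamma>\gamma$.

It remains to check the projections. The projection of $P_i$ has barycentric coordinate $\delta$ on each $Z_\ell$, coordinate $2\delta(1+i(d-2))$ on $W_i$, and the remainder on $V_i$. All of these are positive for small $\delta>0$. ∎

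### 5.4. Putting it together

Fix $\delta$ as in Lemma 10. Multiply all heights by a $\kappa$ small enough that Lemma 9 applies to every selection. For a constant $q>0$ and large $m$, let $D$ give probability $q/m$ to each point other than $P_{N+1}$, and the remaining probability to $P_{N+1}$.

Given a sample, let $i$ be the least index for which $P_i$ was drawn. If $i\le N$, take the lowest sampled point in each of $V_i,W_i,Z_2,\dots,Z_{d-1}$. When all these points exist, they form a selection together with $P_i$. Write $J_0=i$, and let $J_1,\dots,J_d$ be the indices of the selected points in their columns.

The sample contains this selection and none of its skipped points. By Lemmas 9 and 10, $\mathcal A_{\rm MM}$ misclassifies every skipped point. Its error rate is therefore at least

$$\frac qm\sum_{r=0}^d(J_r-1).$$

As $m\to\infty$, the points other than $P_{N+1}$ appear in the sample independently in the limit, each with probability $1-e^{-q}$. Hence the probability of any given tuple $(J_0,\dots,J_d)\in\{1,\dots,N\}^{d+1}$ tends to its probability for independent geometric variables with $\Pr(J_r>j)=e^{-qj}$. For such variables, we conclude that

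$$\liminf_{m\to\infty}\ m\cdot\mathrm{mm}_d(m)\ \ge\ q\,\mathbb E\left[\sum_{r=0}^d(J_r-1);\ \max_rJ_r\le N\right].$$

As $N\to\infty$, the right-hand side tends to $(d+1)\,q/(e^q-1)$. Letting $q\to0$ gives $d+1$, which completes the proof of Theorem 3.

## 6. Conclusion

For initial intervals, taking full advantage of a reference distribution lowers the constant in the classical guarantee from 1 to $\frac12$ when the reference is right, and raises it to $\frac32$ in the worst case when it is wrong. Moving only $O(1/m)$ of the probability brings the constant close to $\frac32$. A learner can nevertheless gain a constant factor from a correct reference while keeping the classical guarantee for every distribution.

We have not determined the best constant available to such a learner. Theorems 1 and 2 show that it is strictly greater than $\frac12$ and at most $\frac89$. For the maximum margin algorithm the answer is complete: the support vector bound has the exact leading constant in every dimension $d\ge2$, and on the line the constant is $\frac32$.
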